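# A DIRECT PROOF OF THE OPTIMALITY CONDITIONS BY EPIDERIVATIVES WITH RESPECT TO HALF-SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the optimality conditions of [E. Hernández, L. Rodríguez-Marín, M. Sama, Epiderivatives with respect to half-spaces, *Taiwanese J. Math.*, **12** (2008), 1965-1978]. They concern strong minimizers of $F\circ g$, where $g$ has finite dimensional image space and is stable at an interior point of its domain, and $F$ is set-valued and locally $K$-Lipschitz. The reference value is assumed ideal minimal in its image set, and sufficiency requires cone convexity of $F\circ g$. Each half-space is replaced by one real Lipschitz function, and both conditions follow from a single inequality, with no chain rule and no stability of $F$. The published necessary condition and chain rule omit a factor $K$ in their error term and can fail for every $K>1$. We prove both with this factor, which is optimal. For $K\le1$ we obtain them as printed.

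*Mathematics Subject Classification*: 49J53, 49J52, 90C29.

*Key words and phrases*: Set-valued optimization, Contingent epiderivative, Half-space, Dini derivative, Strong minimizer.

## 1. INTRODUCTION

Consider normed spaces $X$, $Y$, $Z$, a closed convex cone $C\subset Z$, a set-valued map $F:Y\to2^Z$ and a map $g:S\subset X\to Y$ with values in $\operatorname{dom}(F)$. We are concerned with the problem

$$(P)\qquad \text{minimize } F(g(x)),\quad x\in S.$$

**Definition 1.1.** A pair $(\bar x,\bar z)$ with $\bar z\in F(g(\bar x))$ is a strong minimizer of $(P)$ if $F(g(x))\subset\bar z+C$ for all $x\in S$.

Contingent epiderivatives were introduced in set-valued optimization by Jahn and Rauh [6], and Jahn and Khan [5] applied them to composite problems. Since they often fail to exist, Rodríguez-Marín and Sama [8] wrote $C$ as an intersection of half-spaces and took epiderivatives with respect to each of them. This gave optimality conditions for $(P)$ when $g$ is Hadamard directionally differentiable. Hernández, Rodríguez-Marín and Sama [4] then treated maps $g$ that are only stable. Their main result is a necessary and a sufficient condition, given in a vector form and in a scalar form [4, Theorems 4.4 and 4.5].

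The proof in [4], the only one we know, has several stages. Two inclusions for contingent derivatives are turned into a chain rule by means of [7, Theorem 3.1]. The chain rule is then combined with an existence and computation theorem, a decoupling result and an optimality theorem, taken from [8, Theorem 4.4, Proposition 5.3, Theorem 5.2]. Our proof uses none of these results and never differentiates $F\circ g$. With $\bar y=g(\bar x)$, and under the hypotheses of Theorem 4.1, it rests on two observations:

- The epiderivatives of $F$ with respect to the half-space $\{\lambda\ge0\}$ are described by the lower Dini derivative of the real Lipschitz function $f_\lambda(y)=\inf\lambda(F(y)-\bar z)$.
- Comparing the values of $f_\lambda$ at $g(\bar x+tu)$ and at $\bar y+tw$ gives necessity in one direction and sufficiency in the other.

One correction is unavoidable. The error term $R_u\Phi_B$ in [4, Theorems 3.2, 4.4(i) and 4.5(i)] must be multiplied by a Lipschitz constant $K$ of $F$. Example 1 shows that these three statements are false as printed, and that no smaller factor works in general. We prove the corrected statements, which include the printed ones for $K\le1$. The sufficient conditions are proved unchanged.

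The tools are not new. The function $f_\lambda$ is a support function up to sign and an additive constant. Crespi, Hamel and Schrage [3, Definition 2.5, Proposition 3.4] use its Dini derivative in set optimization and obtain an analogue of formula (2.4) below for their half-space-valued derivative. Epiderivatives of a map of infima are studied in [9]. The comparison of the two points above already occurs, for sets, in the proof of [4, Proposition 3.1]. Our contribution is to make this comparison after scalarizing, which removes the intermediate stages.

Section 2 fixes the notation and computes the epiderivatives with respect to a half-space. Section 3 contains a short proof of the corrected chain rule, and the example. Section 4 proves the optimality conditions, using Section 2 only.

## 2. PRELIMINARIES AND NOTATIONS

We take $Y$ finite dimensional and $\operatorname{int}(C)\ne\emptyset$. The cone need not be pointed, and $Z$ may have any dimension. Let $B$ be the closed unit ball of $Z$, and let $C^+$ be the set of continuous linear functionals that are nonnegative on $C$. For $\lambda\in C^+$ put $H_\lambda=\{z:\lambda(z)\ge0\}$. We write $\bar z\in\operatorname{IMin}(A,C)$ if $\bar z\in A\subset\bar z+C$, and $A\le^lA'$ if $A'\subset A+C$. For subsets of $\mathbb R$ the latter relation is written $\le^l_{\mathbb R_+}$.

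Fix any $\Phi_B\in Z$ with $B\subset\Phi_B+C$. Such a point exists because $C$ has interior points, and the infimum of $B$ used in [4] is one possible choice. Since $\lambda\ge\lambda(\Phi_B)$ on $B$,

$$\lambda(\Phi_B)\le-\|\lambda\|\qquad(\lambda\in C^+).\tag{2.1}$$

The contingent cone $T(A,a)$ consists of the limits of sequences $h_k$ such that $a+t_kh_k\in A$ for some $t_k\to0^+$. It is closed. The contingent derivative $D_cF(\bar y,\bar z)$ is the map whose graph is $T(\operatorname{graph}(F),(\bar y,\bar z))$; see [1]. For a closed convex cone $D\subset Z$ let $\operatorname{epi}_D(F)=\{(y,z):z\in F(y)+D\}$.

**Definition 2.1** ([4, 7]). The family $\Gamma(F,(\bar y,\bar z),D)$ of contingent epiderivatives consists of the maps $\varphi:\operatorname{dom}(\varphi)\subset Y\to Z$ such that

$$\operatorname{epi}_D(\varphi)=T(\operatorname{epi}_D(F),(\bar y,\bar z)).$$

For $Z=\mathbb R$ and $D=\mathbb R_+$ there is at most one such map, denoted $D_\uparrow F(\bar y,\bar z)$.

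From now on $\bar x\in\operatorname{int}(S)$, $\bar y=g(\bar x)$ and $\bar z\in F(\bar y)$. Our standing hypotheses are the following, with $M,K>0$.

- **(A1)** $g$ is $M$-stable at $\bar x$, that is, $\|g(x)-\bar y\|\le M\|x-\bar x\|$ for $x$ near $\bar x$.
- **(A2)** $F$ is $K$-Lipschitz near $\bar y$, that is, $F(y)\subset F(y')+K\|y-y'\|B$ for all $y,y'$ in a neighborhood $U$ of $\bar y$.

For $u\in X$ and small $t>0$ set

$$q(t,u)=\frac{g(\bar x+tu)-\bar y}{t},\qquad W(u)=D_cg(\bar x,\bar y)(u),\qquad R_u=\sup_{w,w'\in W(u)}\|w-w'\|.$$

Thus $W(u)$ is the set of limits of $q(t_k,u_k)$ with $t_k\to0^+$ and $u_k\to u$. By (A1) every such sequence of quotients is bounded, so it has a subsequence converging to a point of $W(u)$. In particular $W(u)\neq\emptyset$, $R_u\le2M\|u\|$, and

$$\limsup_{t\to0^+}\|q(t,u)-w\|\le R_u\qquad(w\in W(u)).\tag{2.2}$$

For a map $\varphi$ we write $\varphi(W(u))$ for $(\varphi\circ D_cg(\bar x,\bar y))(u)=\{\varphi(w):w\in W(u)\cap\operatorname{dom}(\varphi)\}$.

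Finally, for $\lambda\in C^+\setminus\{0\}$ define, with $\inf\emptyset=+\infty$,

$$f_\lambda(y)=\inf_{z\in F(y)}\lambda(z-\bar z),\qquad d_\lambda(w)=\liminf_{t\to0^+}\frac{f_\lambda(\bar y+tw)}{t}.$$

The next result gives the existence and computation formula of [4, Theorem 2.5], with the Lipschitz condition in place of the stability of $F$.

**Theorem 2.2.** *Assume (A2), $\bar z\in\operatorname{IMin}(F(\bar y),C)$ and $\lambda\in C^+\setminus\{0\}$. Then $f_\lambda$ is $K\|\lambda\|$-Lipschitz on $U$, $f_\lambda(\bar y)=0$, and $d_\lambda$ is finite on $Y$. Moreover*

$$\Gamma(F,(\bar y,\bar z),H_\lambda)=\{\varphi:Y\to Z:\ \lambda\circ\varphi=d_\lambda\}\ne\emptyset,\qquad D_\uparrow(\lambda\circ F)(\bar y,\lambda(\bar z))=d_\lambda.$$

*Proof.* Minimality of $\bar z$ gives $f_\lambda(\bar y)=0$. Applying $\lambda$ to (A2) gives $f_\lambda(y)\ge f_\lambda(y')-K\|\lambda\|\|y-y'\|$ on $U$. Hence $f_\lambda$ is finite and Lipschitz there, and $d_\lambda$ is finite.

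Let $E=\operatorname{epi}_{H_\lambda}(F)$. By the definition of an infimum,

$$f_\lambda(y)<\lambda(z-\bar z)\ \Longrightarrow\ (y,z)\in E\ \Longrightarrow\ f_\lambda(y)\le\lambda(z-\bar z).\tag{2.3}$$

We claim that

$$T(E,(\bar y,\bar z))=\{(w,v):\lambda(v)\ge d_\lambda(w)\}.\tag{2.4}$$

If $(\bar y+t_kw_k,\bar z+t_kv_k)\in E$ with $t_k\to0^+$ and $(w_k,v_k)\to(w,v)$, then for large $k$

$$\lambda(v_k)\ge\frac{f_\lambda(\bar y+t_kw_k)}{t_k}\ge\frac{f_\lambda(\bar y+t_kw)}{t_k}-K\|\lambda\|\|w_k-w\|,$$

so $\lambda(v)\ge d_\lambda(w)$. Conversely, if $\lambda(v)>d_\lambda(w)$, then (2.3) gives $(\bar y+tw,\bar z+tv)\in E$ for arbitrarily small $t>0$, so $(w,v)$ is in the contingent cone. The case of equality follows because that cone is closed and $\lambda\ne0$.

Now $\operatorname{epi}_{H_\lambda}(\varphi)=\{(w,v):w\in\operatorname{dom}(\varphi),\ \lambda(v)\ge\lambda(\varphi(w))\}$. This is the set (2.4) exactly when $\operatorname{dom}(\varphi)=Y$ and $\lambda\circ\varphi=d_\lambda$. One such map is $d_\lambda(\cdot)e$, where $\lambda(e)=1$. For the last formula, apply what we have proved to $\lambda\circ F$, the cone $\mathbb R_+$ and the identity functional; the function $f_\lambda$ stays the same. ∎

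## 3. CHAIN RULE

Although Section 4 does not need it, we prove the corrected form of [4, Theorem 3.2]. The right-hand inequality is obtained by the usual argument for a stable inner map (see [4, Proposition 3.1] and [2, Section 4.2]). For the left-hand one we absorb the Lipschitz error into the cone before taking limits, so that no compactness in $Z$ is required.

**Theorem 3.1.** *Assume (A1) and (A2). If $\varphi\in\Gamma(F,(\bar y,\bar z),C)$ and $\Psi\in\Gamma(F\circ g,(\bar x,\bar z),C)$, then*

$$\Psi(u)+KR_u\Phi_B\ \le^l\ \varphi(W(u))\ \le^l\ \Psi(u)$$

*for every $u\in\operatorname{dom}(\Psi)$, and in particular for every $u\in\operatorname{dom}(D_c(F\circ g)(\bar x,\bar z))$.*

*Proof.* Put $G=F+C$. There are $t_k\to0^+$, $u_k\to u$ and $v_k\to\Psi(u)$ with $\bar z+t_kv_k\in G(\bar y+t_kq(t_k,u_k))$. Along a subsequence, $q(t_k,u_k)\to w\in W(u)$. Hence $(w,\Psi(u))\in\operatorname{epi}_C(\varphi)$, which is the right-hand inequality.

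Next let $w\in W(u)\cap\operatorname{dom}(\varphi)$ and $\rho>R_u$. Choose new sequences $t_k\to0^+$, $w_k\to w$ and $v_k\to\varphi(w)$ with $\bar z+t_kv_k\in G(\bar y+t_kw_k)$. By (2.2), $\|w_k-q(t_k,u)\|\le\rho$ for large $k$. Then (A2) and $B\subset\Phi_B+C$ give

$$\bar z+t_k(v_k-K\rho\Phi_B)\in G(g(\bar x+t_ku)).$$

Therefore $\varphi(w)-K\rho\Phi_B\in\Psi(u)+C$. As $C$ is closed, we may let $\rho$ decrease to $R_u$. ∎

In the proof of [4, Proposition 3.1] the Lipschitz constant is present in formula (3.2), but it is lost in the subsequent passage to the limit. It cannot be dispensed with.

**Example 1.** Let $X=Y=Z=S=\mathbb R$, $C=\mathbb R_+$, $\Phi_B=-1$, $\bar x=\bar z=0$ and $K>0$. With $A=\{0\}\cup\{1/k!:k\ge1\}$, define

$$g(x)=\begin{cases}x&\text{if }x\in A,\\0&\text{if }x\notin A,\end{cases}\qquad F(y)=\{-K\operatorname{dist}(y,A)\}.$$

The map $g$ is $1$-stable at $0$, and $F$ is single-valued and $K$-Lipschitz, hence also stable. Since $F\circ g\equiv\{0\}$, the pair $(0,0)$ is a strong minimizer and $\Psi=0$. We have $q(t,u)\in\{0,u\}$, and for $u=1$ both values occur for arbitrarily small $t$. So $W(1)=\{0,1\}$ and $R_1=1$.

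Let $\lambda$ be the identity. Then $f_\lambda(t)/t\ge-K$ for $t>0$, and at the midpoint $t_k$ of $[1/(k+1)!,\,1/k!]$ this quotient equals $-Kk/(k+2)$. By Theorem 2.2 the epiderivative $\varphi=D_\uparrow F(0,0)$ exists, and

$$\varphi(1)=-K=KR_1\Phi_B.$$

Thus the bounds in Theorem 3.1 and in (4.1) below are attained. All hypotheses of [4, Theorems 3.2, 4.4(i) and 4.5(i)] hold, and each of these statements yields $-1\le-K$. This is false when $K>1$.

## 4. OPTIMALITY CONDITIONS FOR $(P)$

Fix a representation of $C$, that is, a family $\{\lambda_i\}_{i\in I}\subset C^+$ with $C=\bigcap_{i\in I}H_{\lambda_i}$. A zero functional imposes no condition, so we assume $\lambda_i\ne0$. Recall that $F\circ g$ is $C$-convex if $S$ is convex and

$$(1-t)F(g(x'))+tF(g(x))\subset F(g((1-t)x'+tx))+C\qquad(x,x'\in S,\ 0\le t\le1).$$

**Theorem 4.1.** *Assume (A1), (A2) and $\bar z\in\operatorname{IMin}(F(\bar y),C)$.*

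(i) *If $(\bar x,\bar z)$ is a strong minimizer of $(P)$, then*

$$d_{\lambda_i}(w)\ge-K\|\lambda_i\|R_u\qquad(i\in I,\ u\in X,\ w\in W(u)).\tag{4.1}$$

(ii) *If $F\circ g$ is $C$-convex and $d_{\lambda_i}(w)\ge0$ for all $i\in I$, $u\in X$ and $w\in W(u)$, then $(\bar x,\bar z)$ is a strong minimizer of $(P)$.*

*Proof.* Fix $i$ and write $\lambda=\lambda_i$. Since $f_\lambda$ is Lipschitz near $\bar y$, for $u\in X$, $w\in Y$ and small $t>0$ we have

$$\left|\frac{f_\lambda(\bar y+tw)}{t}-\frac{f_\lambda(g(\bar x+tu))}{t}\right|\le K\|\lambda\|\,\|q(t,u)-w\|.\tag{4.2}$$

(i) Strong minimality gives $f_\lambda\circ g\ge0$ on $S$. By (4.2),

$$\frac{f_\lambda(\bar y+tw)}{t}\ge-K\|\lambda\|\,\|q(t,u)-w\|.$$

For $w\in W(u)$, take the lower limit and use (2.2).

(ii) Let $x\in S$, $z\in F(g(x))$ and $u=x-\bar x$. For $0<t\le1$, convexity gives $\bar z+t(z-\bar z)\in F(g(\bar x+tu))+C$, and hence $f_\lambda(g(\bar x+tu))\le t\lambda(z-\bar z)$. Choose $t_k\to0^+$ with $q(t_k,u)\to w\in W(u)$. The right-hand side of (4.2) tends to zero along $t_k$, so

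$$0\le d_\lambda(w)\le\liminf_{k\to\infty}\frac{f_\lambda(g(\bar x+t_ku))}{t_k}\le\lambda(z-\bar z).$$

This holds for every $i$, so $z-\bar z\in C$. ∎

In the language of epiderivatives, this is the main result of [4].

**Theorem 4.2** ([4, Theorems 4.4 and 4.5], with the factor $K$). *Assume (A1), (A2) and $\bar z\in\operatorname{IMin}(F(\bar y),C)$. Then, for every $i\in I$, the family $\Gamma_i=\Gamma(F,(\bar y,\bar z),H_{\lambda_i})$ is nonempty and $D_i=D_\uparrow(\lambda_i\circ F)(\bar y,\lambda_i(\bar z))$ exists. Moreover:*

(i) *If $(\bar x,\bar z)$ is a strong minimizer of $(P)$, then for all $i\in I$, $\varphi\in\Gamma_i$ and $u\in X$,*

$$\varphi(W(u))\subset KR_u\Phi_B+H_{\lambda_i}\qquad\text{and}\qquad KR_u\lambda_i(\Phi_B)\le^l_{\mathbb R_+}D_i(W(u)).$$

(ii) *Let $F\circ g$ be $C$-convex. Suppose that for each $i\in I$ either some $\varphi\in\Gamma_i$ satisfies $\varphi(W(u))\subset H_{\lambda_i}$ for all $u\in X$, or $0\le^l_{\mathbb R_+}D_i(W(u))$ for all $u\in X$. Then $(\bar x,\bar z)$ is a strong minimizer of $(P)$.*

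*Proof.* Theorem 2.2 gives the existence statements. It also shows that, for $a\in Z$ and $\varphi\in\Gamma_i$, both relations

$$\varphi(W(u))\subset a+H_{\lambda_i},\qquad\lambda_i(a)\le^l_{\mathbb R_+}D_i(W(u))$$

mean that $d_{\lambda_i}\ge\lambda_i(a)$ on $W(u)$. Apply Theorem 4.1, with $a=KR_u\Phi_B$ and (2.1) for (i), and with $a=0$ for (ii). ∎

**Remark 4.3.** In [4] the direction $u$ ranges over a derivative domain $L_{\lambda_i}$. Under our hypotheses this set is all of $X$, whether it is taken to be the domain of $D_i\circ W$ or that of $D_c(F\circ g+H_{\lambda_i})(\bar x,\bar z)$. In the first case this is because $D_i$ is finite on $Y$ and $W(u)\neq\emptyset$. In the second, $f_{\lambda_i}(g(\bar x+tu))\le tKM\|\lambda_i\|\|u\|$ for small $t$. By (2.3), every $v$ with $\lambda_i(v)>KM\|\lambda_i\|\|u\|$ then belongs to the derivative at $u$. So (ii) assumes no more than its counterpart in [4].

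When $g$ is Hadamard directionally differentiable at $\bar x$, meaning that $q(t,u')$ has a limit $g'_H(\bar x,u)$ as $t\to0^+$ and $u'\to u$ for every $u\in X$, the error term disappears. We recover [4, Theorem 4.6].

**Corollary 4.4.** *Assume (A2) and $\bar z\in\operatorname{IMin}(F(\bar y),C)$, and let $g$ be Hadamard directionally differentiable at $\bar x$. The condition*

$$D_i(g'_H(\bar x,u))\ge0\qquad(i\in I,\ u\in X)$$

*is necessary for $(\bar x,\bar z)$ to be a strong minimizer of $(P)$. It is sufficient if $F\circ g$ is $C$-convex.*

*Proof.* Differentiability in the direction $0$ gives $\delta,N>0$ such that $\|q(t,u')\|\le N$ for $0<t\le\delta$ and $\|u'\|\le\delta$. Taking $t=\|x-\bar x\|/\delta$ and $u'=(x-\bar x)/t$ for $x\ne\bar x$ near $\bar x$ gives (A1) with $M=N/\delta$. Now $W(u)=\{g'_H(\bar x,u)\}$ and $R_u=0$, so Theorem 4.2 applies. ∎
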